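# Fair Regression: A Short Proof of the Reduction-based Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of learning a real-valued predictor whose distribution is nearly the same in every protected group. Agarwal, Dudík and Wu (2019) solve it by repeated calls to a classification oracle. Their main theorem bounds the number of iterations, the loss, and the departure from statistical parity. We give a short proof of this theorem, for the same algorithm and with the same rates. The proof compares the output with one fair predictor, fixed before the data are drawn, and the only result it quotes is McDiarmid's inequality. It gives explicit constants, permits a smaller constraint slack that does not depend on the model class, and avoids a gap in the original argument. With one further textbook inequality, it also gives their theorem on bounded group loss.

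## 1. Introduction

Decisions about loans, admissions and hiring are often guided by learned numerical scores. One way to ask that a score be fair is *statistical parity*: its distribution should be the same in every protected group. Agarwal et al. (2019) showed that this requirement can be met approximately, for any Lipschitz loss and any model class of bounded complexity, using only an unconstrained learning oracle.

Their main guarantee, Theorem 2, is easy to state, but its proof is spread over several sources. It passes through three auxiliary constrained problems and four intermediate statements. It also imports six results: Theorem 1 and Lemmas 2 and 3 of Agarwal et al. (2018), the last in modified form, and one result each from Boucheron et al. (2005), Bartlett and Mendelson (2002), and Ledoux and Talagrand (1991).

This paper proves the theorem from one telescoping sum and two short lemmas. Two observations remove most of the intermediate structure.

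First, there is no need to relate the feasible sets or the optima of different problems. It is enough that *one* nearly optimal fair predictor satisfies the empirical constraints. That predictor does not depend on the data, so a tail bound for averages suffices.

Second, the two quantities in the algorithm's stopping test add up to an explicit expression: the cost of the current solution, plus a multiple of its worst constraint violation, minus an oracle value. Both empirical guarantees can be read from this identity, and one Taylor expansion shows that the test is soon passed. No regret theorem or saddle-point lemma has to be imported.

The individual techniques have clear precedents. The algorithm, the discretization and the telescoping sum are due to Agarwal et al. (2019), who build on Agarwal et al. (2018). Checking the feasibility of a single comparator is familiar from chance-constrained programming (Luedtke and Ahmed, 2008), and Woodworth et al. (2017) obtain class-independent slacks in this way for fair empirical risk minimization. Our potential is the usual one for exponential weights played against best responses (Freund and Schapire, 1996; Cesa-Bianchi and Lugosi, 2006). Deducing near-feasibility from a Lagrangian gap is also standard (Agarwal et al., 2018; Cotter et al., 2019). Our deviation lemma combines classical symmetrization with the extreme-point proof of Kahane's contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4). Our contribution is to arrange these into a short and complete proof of this theorem, under a weaker hypothesis.

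Later work on fair regression, including Chzhen et al. (2020), Feng et al. (2026) and Wang et al. (2026), analyzes different estimators. In contrast, we leave the algorithm of Agarwal et al. (2019) unchanged, including its step size and stopping rule. Theirs is the only earlier proof of the theorem that we know.

**Scope.** Like the original theorem, our results assume an exact oracle. They do not cover the heuristic reductions to least-squares and logistic regression proposed in the same paper.

## 2. Problem Formulation

The data are $n$ independent copies of $(X,A,Y)$, with features $X\in\mathcal X$, a protected attribute $A$ in a finite set $\mathcal A$, and a label $Y\in\mathcal Y\subseteq[0,1]$. The class $\mathcal F$ consists of functions $f:\mathcal X\to[0,1]$. The loss $\ell:\mathcal Y\times[0,1]\to[0,1]$ satisfies
$$|\ell(y,u)-\ell(y',u')|\le|y-y'|+|u-u'|.$$

We write $n_a$ for the number of examples with $A=a$. A group with $n_a=0$ contributes no empirical constraint, and nothing is claimed about it. All functions and suprema below are assumed measurable.

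A randomized predictor is a distribution $Q$ on $\mathcal F$, and we identify $f$ with the point mass at $f$. Put
$$h_f(x,z)=\mathbf 1\{f(x)\ge z\},\qquad h_Q=\mathbb E_{f\sim Q}\,h_f,\qquad \mathcal H=\{h_f:f\in\mathcal F\}.$$
The loss and the disparities of $Q$ are
$$\mathrm{loss}(Q)=\mathbb E_{f\sim Q}\,\mathbb E[\ell(Y,f(X))],\qquad \gamma_{a,z}(Q)=\mathbb E[h_Q(X,z)\mid A=a]-\mathbb E[h_Q(X,z)].$$

**Statistical parity.** Given tolerances $\varepsilon_a\ge0$, we call $Q$ *feasible* if $|\gamma_{a,z}(Q)|\le\varepsilon_a$ for all $a\in\mathcal A$ and $z\in[0,1]$. Let $\mathrm{OPT}$ be the infimum of $\mathrm{loss}(Q)$ over feasible $Q$.

**Complexity.** The worst-case Rademacher complexity of a function class $\mathcal G$ is
$$R_m(\mathcal G)=\sup_{u_1,\dots,u_m}\mathbb E_\sigma\sup_{g\in\mathcal G}\Bigl|\frac1m\sum_{i=1}^m\sigma_i g(u_i)\Bigr|,$$
where the $\sigma_i$ are independent uniform signs.

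## 3. Fair Regression under Statistical Parity

We first describe the quantities used by the algorithm and then state the guarantees. Their proof consists of Section 3.1 and Appendices A and B.

### 3.1. Discretization

Fix an integer $N\ge1$, and let $\alpha=1/N$ and $\mathcal Z=\{\alpha,2\alpha,\dots,1\}$. Write $\lfloor u\rfloor_\alpha$ and $\lceil u\rceil_\alpha$ for $u$ rounded down and up to a multiple of $\alpha$. Let $\underline Q$ be the distribution of $\lfloor f\rfloor_\alpha$ when $f\sim Q$.

Labels are rounded by a fixed map $y\mapsto\underline y\in\mathcal Y$ with $|y-\underline y|\le\alpha/2$. Any such map will do. We set $\ell(y,u)=\ell(y,1)$ for $u>1$, which preserves the Lipschitz condition. Define
$$c(y,z)=N\bigl(\ell(y,z+\tfrac\alpha2)-\ell(y,z-\tfrac\alpha2)\bigr)\in[-1,1],\qquad \mathrm{cost}(Q)=\frac1N\sum_{z\in\mathcal Z}\mathbb E\bigl[c(\underline Y,z)\,h_Q(X,z)\bigr].$$
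Replacing expectations over the data by sample averages gives $\widehat{\mathrm{cost}}$, $\widehat{\mathrm{loss}}$ and $\widehat\gamma_{a,z}$.

For $u\in[0,1]$, telescoping gives
$$\frac1N\sum_{z\in\mathcal Z}c(\underline y,z)\,\mathbf 1\{u\ge z\}=\ell\bigl(\underline y,\lfloor u\rfloor_\alpha+\tfrac\alpha2\bigr)-\ell\bigl(\underline y,\tfrac\alpha2\bigr).$$
The first term on the right lies in $[0,1]$ and is within $\alpha$ of both $\ell(y,u)$ and $\ell(y,\lfloor u\rfloor_\alpha)$. The second does not depend on $u$, so it cancels when two predictors are compared. Hence, for all $Q$ and $Q'$,
$$\widehat{\mathrm{cost}}(Q')-\widehat{\mathrm{cost}}(Q)\le1,\tag{1}$$
$$\mathrm{loss}(\underline Q)-\mathrm{loss}(Q')\le\mathrm{cost}(Q)-\mathrm{cost}(Q')+2\alpha.\tag{2}$$
Also, $\lfloor u\rfloor_\alpha\ge z$ holds exactly when $u\ge\lceil z\rceil_\alpha$. Therefore
$$\gamma_{a,z}(\underline Q)=\gamma_{a,\lceil z\rceil_\alpha}(Q)\quad\text{for }z\in(0,1],\qquad\gamma_{a,0}(\underline Q)=0.\tag{3}$$

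### 3.2. Algorithm and Generalization Bounds

The algorithm takes slacks $\widehat\varepsilon_a\in[0,1]$ and parameters $B,\nu>0$. It has $K\le2|\mathcal A|N$ constraints, indexed by $k=(a,z,\pm)$ with $z\in\mathcal Z$. Put
$$g_{a,z,\pm}(Q)=\pm\widehat\gamma_{a,z}(Q)-\widehat\varepsilon_a,\qquad L(Q,\lambda)=\widehat{\mathrm{cost}}(Q)+\lambda\cdot g(Q),$$
and let $\Lambda=\{\lambda\in\mathbb R^K_+:\|\lambda\|_1\le B\}$.

> **Algorithm 1** (Agarwal et al., 2019). Let $\eta=\nu/(8B)$ and $\theta_1=0\in\mathbb R^K$. For $t=1,2,\dots$:
>
> 1. Let $\lambda_{t,k}=B\,e^{\theta_{t,k}}\big/\bigl(1+\sum_j e^{\theta_{t,j}}\bigr)$ for each $k$.
> 2. Choose $f_t\in\arg\min_{f\in\mathcal F}L(f,\lambda_t)$.
> 3. Let $\widehat Q_t$ be the uniform mixture of $f_1,\dots,f_t$, and let $\widehat\lambda_t=\frac1t\sum_{s\le t}\lambda_s$.
> 4. Compute $\overline\nu_t=\max_{\lambda\in\Lambda}L(\widehat Q_t,\lambda)-L(\widehat Q_t,\widehat\lambda_t)$ and $\underline\nu_t=L(\widehat Q_t,\widehat\lambda_t)-\min_{f\in\mathcal F}L(f,\widehat\lambda_t)$.
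> 5. If both are at most $\nu$, return $\widehat Q=\widehat Q_t$. Otherwise let $\theta_{t+1}=\theta_t+\eta\,g(f_t)$.

The minimizations over $f$ are the oracle calls. The minima exist because $L(f,\lambda)$ depends on $f$ only through the finitely many bits $h_f(X_i,z)$, $z\in\mathcal Z$. Predictions are made with the rounded output $\underline{\widehat Q}$.

Our first statement holds for all values of $N$, $B$ and $\nu$.

**Theorem 1.** *Suppose that a feasible predictor exists. For $\delta\in(0,1)$, put*
$$\kappa=\ln(7|\mathcal A|N/\delta),\qquad r_m=2R_m(\mathcal H)+\sqrt{2\kappa/m}.$$
*Let the slacks satisfy $\min\{1,\varepsilon_a+\sqrt{2\kappa/n_a}\}\le\widehat\varepsilon_a\le1$. Then Algorithm 1 stops within $\lceil12B^2\ln(2|\mathcal A|N+1)/\nu^2\rceil$ iterations. With probability at least $1-\delta$,*
$$\mathrm{loss}(\underline{\widehat Q})\le\mathrm{OPT}+2\nu+3\alpha+2r_n,$$
$$|\gamma_{a,z}(\underline{\widehat Q})|\le\widehat\varepsilon_a+\frac{1+2\nu}{B}+r_{n_a}+r_n\qquad\text{for all }a\in\mathcal A,\ z\in[0,1].$$

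The main theorem of Agarwal et al. (2019) is a special case. It uses the following assumption.

**Assumption 1.** *For some $C,C'>0$ and $0<\beta\le1/2$, we have $R_m(\mathcal H)\le Cm^{-\beta}$ for all $m$, and $\widehat\varepsilon_a=\varepsilon_a+C'n_a^{-\beta}$.*

The original algorithm also accepts only slacks in $[0,1]$, so a larger value is replaced by $1$. The constraint is then vacuous either way. We omit $\beta\le0$, where the error bounds are trivial. As in the original, $\widetilde O$ absorbs $C$, $C'$ and polynomial factors in $\ln n$, $\ln|\mathcal A|$ and $\ln(1/\delta)$.

**Theorem 2** (Agarwal et al., 2019, Theorem 2). *Suppose that Assumption 1 holds with $C'\ge2C+2+\sqrt{2\ln(4|\mathcal A|N/\delta)}$ and that a feasible predictor exists. Take $\nu\propto n^{-\beta}$, $B\propto n^\beta$ and $N\propto n^\beta$. Then Algorithm 1 stops after $O(n^{4\beta}\ln(n^\beta|\mathcal A|))$ iterations. With probability at least $1-\delta$, simultaneously for all feasible $Q^\star$, all $a\in\mathcal A$ and all $z\in[0,1]$,*
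$$\mathrm{loss}(\underline{\widehat Q})\le\mathrm{loss}(Q^\star)+\widetilde O(n^{-\beta}),\qquad|\gamma_{a,z}(\underline{\widehat Q})|\le\varepsilon_a+\widetilde O(n_a^{-\beta}).$$

Theorem 1 shows in addition that the algorithm can be tuned without knowing $C$ or $\beta$. Taking $N=B=1/\nu=\lceil\sqrt n\,\rceil$ and the smallest permitted slacks gives the same error rates, in $O(n^2\ln(n|\mathcal A|))$ iterations.

**Remark on the original proof.** To show that every feasible predictor satisfies the empirical constraints, Appendix C of Agarwal et al. (2019) bounds $\sup_f|\widehat\gamma_{a,z}(f)-\gamma_{a,z}(f)|$ by $2R_{n_a}(\mathcal H)+\widetilde O(n_a^{-1/2})$. That derivation controls the group mean in $\gamma_{a,z}$ but omits the overall mean, and the inequality fails for general classes.

For example, let $X$ be uniform on $[0,1]$, let $A=\mathbf 1\{X\le1/4\}$, and let $\mathcal F$ consist of all binary Borel functions. If $f$ equals $A$ on the sample and $1-A$ elsewhere, then $\widehat\gamma_{1,z}(f)-\gamma_{1,z}(f)\to3/2$ for $z\in\mathcal Z$. However, $2R_m\le1+m^{-1/2}$ for every binary class.

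This example violates Assumption 1, so it bears only on that step. Restoring the missing term by the triangle inequality can double the required $C'$. Our proof does not use the step and keeps the stated constant.

## 4. Fair Regression with Bounded Group Loss

The same argument applies to the second fairness notion of Agarwal et al. (2019). Nothing in this section is needed for Theorem 2. Here $Q$ is feasible if
$$\gamma^{\mathrm{BGL}}_a(Q):=\mathbb E_{f\sim Q}\,\mathbb E[\ell(Y,f(X))\mid A=a]\le\zeta_a\qquad\text{for all }a\in\mathcal A.$$
Their Algorithm 2 is Algorithm 1 with objective $\widehat{\mathrm{loss}}$, constraints $g_a=\widehat\gamma^{\mathrm{BGL}}_a-\widehat\zeta_a$ for slacks $\widehat\zeta_a\in[0,1]$, and step size $\eta=\nu/(2B)$. On stopping, it returns *null* if $g_a(\widehat Q)>(1+2\nu)/B$ for some $a$. There is no rounding.

**Theorem 3** (Agarwal et al., 2019, Theorem 3). *Suppose that $R_m(\mathcal F)\le Cm^{-\omega}$ for all $m$, where $0<\omega\le1/2$. Let $\widehat\zeta_a=\min\{1,\zeta_a+C'n_a^{-\omega}\}$ with $C'\ge4C+2+\sqrt{2\ln(4|\mathcal A|/\delta)}$, and take $\nu\propto n^{-\omega}$ and $B\propto n^\omega$. Then the algorithm stops after $O(n^{4\omega}\ln(|\mathcal A|+1))$ iterations. With probability at least $1-\delta$, either it returns null and no predictor is feasible, or it returns $\widehat Q$ such that*
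$$\mathrm{loss}(\widehat Q)\le\mathrm{loss}(Q^\star)+\widetilde O(n^{-\omega})\ \text{ for all feasible }Q^\star,\qquad\gamma_a^{\mathrm{BGL}}(\widehat Q)\le\zeta_a+\widetilde O(n_a^{-\omega})\ \text{ for all }a.$$

## A. Iteration Complexity of Algorithm 1

Let $v(Q)=\max\{0,\max_k g_k(Q)\}$ be the worst empirical violation of $Q$. In Algorithm 1 we have $|g_k|\le\rho$ and $\eta=\nu/(2\rho^2B)$ with $\rho=2$. The lemma uses only these two facts and the linearity of the objective and of $g$ in $Q$.

**Lemma 1.** *The algorithm stops within $\lceil3\rho^2B^2\ln(K+1)/\nu^2\rceil$ iterations. For every $Q$ with $v(Q)=0$, its output satisfies*
$$\widehat{\mathrm{cost}}(\widehat Q)+B\,v(\widehat Q)\le\widehat{\mathrm{cost}}(Q)+2\nu.\tag{4}$$

*Proof.* Since $\max_{\lambda\in\Lambda}\lambda\cdot g(\widehat Q_t)=B\,v(\widehat Q_t)$,
$$\overline\nu_t+\underline\nu_t=\widehat{\mathrm{cost}}(\widehat Q_t)+B\,v(\widehat Q_t)-\min_f L(f,\widehat\lambda_t).\tag{5}$$
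On stopping, the left side is at most $2\nu$. If $v(Q)=0$, then $\min_fL(f,\widehat\lambda_t)\le L(Q,\widehat\lambda_t)\le\widehat{\mathrm{cost}}(Q)$. This proves (4).

For the iteration bound, let $\Phi(\theta)=\ln(1+\sum_ke^{\theta_k})$, so that $\lambda_s=B\nabla\Phi(\theta_s)$. The entries of $p=\nabla\Phi(\theta)$ are nonnegative and sum to at most $1$. The second derivative of $\Phi$ in a direction $d$ is therefore $\sum_kp_kd_k^2-(p\cdot d)^2\le\|d\|_\infty^2$. By Taylor's theorem,
$$\Phi\bigl(\theta_s+\eta\,g(f_s)\bigr)-\Phi(\theta_s)\le\frac\eta B\,\lambda_s\cdot g(f_s)+\frac{\eta^2\rho^2}2.$$
Summed over $s\le t$, the left side equals $\Phi(\eta t\,g(\widehat Q_t))-\Phi(0)$, which is at least $\eta t\,v(\widehat Q_t)-\ln(K+1)$. Multiply by $B/(\eta t)$ and add $\widehat{\mathrm{cost}}(\widehat Q_t)$ to obtain
$$\widehat{\mathrm{cost}}(\widehat Q_t)+B\,v(\widehat Q_t)\le\frac1t\sum_{s\le t}L(f_s,\lambda_s)+\frac{2\rho^2B^2\ln(K+1)}{\nu t}+\frac\nu4.$$
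Each $f_s$ minimizes $L(\cdot,\lambda_s)$, so the average on the right is at most $\min_fL(f,\widehat\lambda_t)$. For $t\ge3\rho^2B^2\ln(K+1)/\nu^2$, Eq. (5) then gives $\overline\nu_t+\underline\nu_t\le\frac23\nu+\frac14\nu<\nu$. Both summands are nonnegative, because $\widehat\lambda_t\in\Lambda$ and $\widehat Q_t$ is a mixture over $\mathcal F$. So the stopping test is passed. ∎

## B. Proof of Theorems 1 and 2

We quote one result.

**McDiarmid's inequality** (McDiarmid, 1989). *Let $S$ be a function of $m$ independent random variables, and suppose that changing any one of them changes $S$ by at most $b/m$. Then, for every $\kappa>0$,*
$$\mathbb P\Bigl[S>\mathbb ES+b\sqrt{\kappa/(2m)}\Bigr]\le e^{-\kappa}.$$

**Lemma 2.** *Fix $z$, and let $(X_i,W_i)_{i\le m}$ be independent copies of any random pair $(X,W)$ in $\mathcal X\times[-1,1]$. With probability at least $1-e^{-\kappa}$, every $Q$ satisfies*
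$$\Bigl|\frac1m\sum_iW_i\,h_Q(X_i,z)-\mathbb E[W\,h_Q(X,z)]\Bigr|\le r_m.$$

*Proof.* Let $S$ be the supremum of the left side over $Q$. By linearity in $Q$, it equals the supremum over $f\in\mathcal F$. McDiarmid's inequality applies with $b=2$, so it suffices to show that $\mathbb ES\le2R_m(\mathcal H)$.

Take an independent second sample $(X_i',W_i')_{i\le m}$ and independent uniform signs $\sigma_i$. Swapping the $i$-th pairs of the two samples preserves their joint law. Jensen's inequality and the triangle inequality thus give
$$\begin{aligned}\mathbb ES&\le\mathbb E\sup_f\Bigl|\frac1m\sum_i\sigma_i\bigl(W_ih_f(X_i,z)-W_i'h_f(X_i',z)\bigr)\Bigr|\\&\le2\,\mathbb E\Bigl[\mathbb E_\sigma\sup_f\Bigl|\frac1m\sum_i\sigma_iW_i\,h_f(X_i,z)\Bigr|\Bigr].\end{aligned}$$
For fixed $X_1,\dots,X_m$, the bracket is a convex function of $(W_1,\dots,W_m)\in[-1,1]^m$, so it is largest at a vertex of the cube. At a vertex, the $\sigma_iW_i$ are again independent uniform signs, and the bracket is at most $R_m(\mathcal H)$. ∎

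**Controlling the sample.** Before drawing the data, fix a feasible $Q^\circ$ with $\mathrm{loss}(Q^\circ)\le\mathrm{OPT}+\alpha$. For each $z\in\mathcal Z$, we apply the following bounds:

- Lemma 2 with $W=c(\underline Y,z)$, on the whole sample.
- Lemma 2 with $W=1$, on the whole sample and on each group.
- McDiarmid's inequality with $b=1$ to the averages of $\pm h_{Q^\circ}(X,z)$, on the whole sample and on each group.

For the groups, we condition on $A_1,\dots,A_n$. The examples in group $a$ are then $n_a$ independent draws from the law given $A=a$, and the conditional failure bounds also hold unconditionally.

There are at most $(3|\mathcal A|+4)N\le7|\mathcal A|N$ bounds, each failing with probability at most $e^{-\kappa}$. So with probability at least $1-\delta$ they all hold, and then, for all $Q$, all $a$ and all $z\in\mathcal Z$,
$$|\widehat{\mathrm{cost}}(Q)-\mathrm{cost}(Q)|\le r_n,\qquad|\widehat\gamma_{a,z}(Q)-\gamma_{a,z}(Q)|\le r_{n_a}+r_n,\tag{6}$$
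$$|\widehat\gamma_{a,z}(Q^\circ)|\le\varepsilon_a+\sqrt{\frac\kappa{2n_a}}+\sqrt{\frac\kappa{2n}}\le\varepsilon_a+\sqrt{\frac{2\kappa}{n_a}}.\tag{7}$$

**Proof of Theorem 1.** Lemma 1 with $\rho=2$ gives the iteration bound. Suppose that (6) and (7) hold. By (7) and the trivial bound $|\widehat\gamma_{a,z}|\le1$, we have $v(Q^\circ)=0$. Hence (4) applies with $Q=Q^\circ$.

For the loss, use (2), (6) and (4) in turn:
$$\mathrm{loss}(\underline{\widehat Q})-\mathrm{loss}(Q^\circ)\le\widehat{\mathrm{cost}}(\widehat Q)-\widehat{\mathrm{cost}}(Q^\circ)+2r_n+2\alpha\le2\nu+2r_n+2\alpha.$$
Since $\mathrm{loss}(Q^\circ)\le\mathrm{OPT}+\alpha$, this is the first bound.

For the disparities, (4) and (1) give $v(\widehat Q)\le(1+2\nu)/B$. By (6), for $z\in\mathcal Z$,
$$|\gamma_{a,z}(\widehat Q)|\le\widehat\varepsilon_a+\frac{1+2\nu}B+r_{n_a}+r_n.$$
By (3), the same bound holds for $\underline{\widehat Q}$ at every $z\in[0,1]$. ∎

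**Proof of Theorem 2.** We have
$$\sqrt{2\kappa}\le\sqrt{2\ln(4|\mathcal A|N/\delta)}+\sqrt{2\ln(7/4)}\le C'-2C.$$
Since $\beta\le1/2$, it follows that $\sqrt{2\kappa/n_a}\le C'n_a^{-\beta}$, so Theorem 1 applies. It also follows that $r_m\le C'm^{-\beta}$ for all $m$.

The quantities $\nu$, $\alpha$ and $1/B$ are $O(n^{-\beta})$, and $B^2/\nu^2=O(n^{4\beta})$. Finally, $\widehat\varepsilon_a\le\varepsilon_a+C'n_a^{-\beta}$, $n^{-\beta}\le n_a^{-\beta}$, and $\mathrm{OPT}\le\mathrm{loss}(Q^\star)$ for every feasible $Q^\star$. Substituting into Theorem 1 gives all three claims. ∎

## C. Proof of Theorem 3

Lemma 1 applies with $\rho=1$ and objective $\widehat{\mathrm{loss}}$, which gives the iteration bound.

Here we also quote the contraction lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For a bounded set $U\subset\mathbb R^m$ and 1-Lipschitz functions $\varphi_1,\dots,\varphi_m$,
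$$\mathbb E_\sigma\sup_{u\in U}\sum_i\sigma_i\varphi_i(u_i)\le\mathbb E_\sigma\sup_{u\in U}\sum_i\sigma_iu_i.$$

Let $\kappa=\ln(5|\mathcal A|/\delta)$. For an i.i.d. sample of size $m$, put
$$S_\pm=\sup_f\ \pm\Bigl(\frac1m\sum_i\ell(Y_i,f(X_i))-\mathbb E[\ell(Y,f(X))]\Bigr).$$
Symmetrizing as in Lemma 2, without absolute values, and then applying contraction gives
$$\mathbb ES_\pm\le2\,\mathbb E\sup_f\frac1m\sum_i\sigma_i\,\ell(Y_i,f(X_i))\le2R_m(\mathcal F).$$
By McDiarmid's inequality, each of the two bounds
$$S_\pm\le2R_m(\mathcal F)+\sqrt{\kappa/(2m)}=\widetilde O(m^{-\omega})\tag{8}$$
fails with probability at most $e^{-\kappa}$. We apply them to the whole sample and to each group. They extend to mixtures by linearity.

If a feasible predictor exists, fix in advance a feasible $Q^\circ$ whose loss is within $1/n$ of the infimum over feasible predictors. For each $a$, the bound $\widehat\gamma_a^{\mathrm{BGL}}(Q^\circ)\le\zeta_a+\sqrt{\kappa/(2n_a)}$ fails with probability at most $e^{-\kappa}$. In total there are at most $3|\mathcal A|+2\le5|\mathcal A|$ bounds, so they all hold with probability at least $1-\delta$. Assume that they do.

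Any non-null output satisfies $\widehat\gamma_a^{\mathrm{BGL}}(\widehat Q)\le\widehat\zeta_a+(1+2\nu)/B$. By (8), it satisfies the claimed bound on the group losses. If no predictor is feasible, there is nothing more to prove.

Otherwise $v(Q^\circ)=0$, because $\sqrt{\kappa/2}\le C'$, $\omega\le1/2$ and $\ell\le1$. Since the objective lies in $[0,1]$, Eq. (4) gives $v(\widehat Q)\le(1+2\nu)/B$, so the output is not null. It also gives $\widehat{\mathrm{loss}}(\widehat Q)\le\widehat{\mathrm{loss}}(Q^\circ)+2\nu$. The loss bound follows from (8) and the choice of $Q^\circ$. ∎
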